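\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sub}{\mathrm{Sub}}

\title{A Short Convergence Proof for the Decomposition of Distributionally Robust Two-stage Mixed-integer Cone Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite convergence theorem of Luo and Mehrotra for distributionally robust two-stage mixed-integer cone programs with a binary first stage. The difficult step is to show that the cut produced by a certain linear program is tight at the current first-stage solution. We settle it by writing down an optimal solution of that program. No convex hull, extreme point or theorem of disjunctive programming is needed, and one argument covers second-order cones and general convex cones. The only result quoted is strong conic duality. Two bookkeeping lines of the original pseudocode must be corrected for the returned point to be optimal, and we show by examples that each of them can fail as printed.
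\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the two-stage program
\begin{equation}\label{eq:model}
f^*=\min_{y\in Y}f(y),\qquad
f(y)=c^\top y+\sup_{p\in\mP}\sum_{\omega\in\Omega}p_\omega Q(y,\omega).
\end{equation}
Here $Y$ is a nonempty subset of $\{y\in\{0,1\}^n: Fy\ge a\}$, and $\mP$ is a nonempty set of probability distributions on a finite scenario set $\Omega$. The recourse cost is the value of a mixed-integer cone program $\Sub(y,\omega)$:
\begin{equation}\label{eq:sub}
\begin{aligned}
Q(y,\omega)=\inf_x\;\;&q^{\omega\top}x\\
\text{s.t.}\;\;&A^\omega x+B^\omega y+b^\omega\in\mK,\qquad W^\omega x\ge r^\omega-T^\omega y,\\
&z^{L\omega}\le x\le z^{U\omega},\qquad x\in\Z^{l_1}\times\R^{l_2},
\end{aligned}
\end{equation}
where $\mK$ is a convex cone and the bounds are finite. Both models of Luo and Mehrotra~\cite{LM} have this form.

Their algorithm attacks each scenario problem by branch-and-cut and turns the dual solutions at the leaves into one linear cut for the first stage. Their main result \cite[Theorems 2.1 and 3.1]{LM} asserts that it finds an optimal solution in finitely many iterations, provided that the scenario problems are solved to optimality from some iteration on. Our aim is a simpler proof of this result. Numbered references to \cite{LM} are to the 2019 preprint.

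\subsection{Literature Review}
Laporte and Louveaux~\cite{LL} used cuts that are valid on a binary set and tight at the current point. Once such cuts are available, convergence follows from a standard argument: a point cannot be visited twice without the gap closing. Bansal, Huang and Mehrotra~\cite{BHM} treated distributional ambiguity by averaging scenario cuts with a worst-case distribution. Like \cite{LM}, we use both ideas.

The leaves of a branch-and-bound tree bound the recourse cost from below by a minimum of affine functions; see, for example, \cite{BR}. For linear recourse, Sen and Sherali~\cite{SS} obtained a single cut from this bound by convexifying a union of epigraphs. Luo and Mehrotra~\cite{LM} carried the method over to \eqref{eq:model}. Their proof describes the convex hull and its valid inequalities by two theorems of Balas~\cite{Balas98}. It then shows that the cut-generating linear program is solvable and that the binary iterate is an extreme point, and it obtains tightness by contradiction from a convex combination of points in the epigraphs.

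Tightness at binary points is also known for the Lagrangian cuts of Zou, Ahmed and Sun~\cite{ZAS}. Bansal and K\"u\c{c}\"ukyavuz \cite[Proposition 1]{BK} and Deng and Xie \cite[Theorem 1]{DX} give explicit optimal solutions of Lagrangian dual problems, and these are the closest precedents for our method. They concern different cut-generating problems. A cut from the linear program of \cite{LM} must stay below every leaf bound, which is more than staying below the recourse cost.

Our contribution is the observation that this linear program also has an explicit optimal solution (Lemma~\ref{lem:lp}). Checking it takes a few lines and replaces the theorems of Balas together with Propositions 2.3 and 2.5 and Lemma 2.1 of \cite{LM}. The formula for the cut is classical: it is the coordinatewise rule for disjunctive cuts \cite{Balas79}, applied to the nonnegative variables $|y_j-y^k_j|$, where $y^k$ is the iterate. The same sign pattern appears in the dominance criterion of Fang, Byeon and Yang \cite[Section 3.2]{FBY}. The weak duality estimates below are those of \cite{LM} in compact notation.

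Section~\ref{sec:proof} contains the algorithm and the proof. Section~\ref{sec:special} matches them with the two models of \cite{LM}. Section~\ref{sec:examples} gives examples, including two on which the uncorrected pseudocode fails, and Section~\ref{sec:end} concludes.

\section{Finite Convergence of the Decomposition Algorithm}\label{sec:proof}

\subsection{Outline of an iteration}
Iteration $k$ starts from a point $y^k\in Y$ and produces an affine function $\phi^k$. The first point $y^1$ is arbitrary, and we put $L^1=-\infty$. For $k\ge2$, the point $y^k$ solves the master problem
\begin{equation}\label{eq:master}
L^k=\min\{c^\top y+\eta:\ y\in Y,\ \eta\ge\phi^i(y)\text{ for all }i<k\}.
\end{equation}
The function $\phi^k$ is built as in \cite{LM}: first by node, then by scenario, and then over all scenarios. Wherever an optimal solution is called for, any one may be taken. The following condition is implied by the assumptions of \cite{LM}. It makes $Q$ finite on $Y\times\Omega$.

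\begin{assumption}\label{ass}
For all $y\in Y$ and $\omega\in\Omega$, every assignment of the integer variables within their bounds extends to a feasible point $x$ of $\Sub(y,\omega)$ for which $A^\omega x+B^\omega y+b^\omega$ lies in the relative interior of $\mK$.
\end{assumption}

\subsection{The constraint from a node}\label{sec:node}
Fix $k$ and $\omega$. A full or partial run of branch-and-cut on $\Sub(y^k,\omega)$ gives a finite set $\mL$ of leaves and, if one has been found, a best feasible point $x^{k\omega}$. Leaf $v$ has a box obtained by tightening the bounds on the integer variables. Each box admits an integer assignment, and together the boxes cover all such assignments. A leaf may also carry cuts $X_vx\ge t_v$. These must hold at every point of its box that is feasible for $\Sub(y,\omega)$ for some $y\in Y$, a requirement that is implicit in \cite[Propositions 2.1 and 2.2]{LM}.

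Stack the conic constraint, the linear constraints, the cuts and the box of leaf $v$ into one system $G_vx+H_vy+h_v\in C_v$, where $C_v$ is the product of $\mK$ with a nonnegative orthant. The relaxation at the leaf and its dual are
\begin{gather}
\inf\{q^{\omega\top}x:\ G_vx+H_vy^k+h_v\in C_v\},\label{eq:node}\\
\max\{-\pi^\top(H_vy^k+h_v):\ G_v^\top\pi=q^\omega,\ \pi\in C_v^*\},\label{eq:dual}
\end{gather}
where $C_v^*$ is the dual cone. By Assumption~\ref{ass} and strong duality (Appendix~\ref{app}), the two values agree and \eqref{eq:dual} has an optimal solution $\pi_v$. Define
\[
\ell_v(y)=-\pi_v^\top(H_vy+h_v)=:R_v^\top y+S_v .
\]
Branch-and-cut has \emph{solved the problem to optimality} when no leaf relaxation has value below $q^{\omega\top}x^{k\omega}$.

\begin{proposition}\label{prop:node}
We have $\min_{v\in\mL}\ell_v(y)\le Q(y,\omega)$ for all $y\in Y$. If $\Sub(y^k,\omega)$ is solved to optimality, then $\min_{v\in\mL}\ell_v(y^k)=q^{\omega\top}x^{k\omega}$.
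\end{proposition}
\begin{proof}
A feasible point $x$ of $\Sub(y,\omega)$ satisfies the system of some leaf $v$, and then
\[
q^{\omega\top}x-\ell_v(y)=\pi_v^\top(G_vx+H_vy+h_v)\ge0 .
\]
This proves the first claim and the inequality ``$\le$'' in the second. The reverse inequality holds because $\ell_v(y^k)$ is the value of the relaxation at $v$.
\end{proof}

\subsection{The constraint from a scenario}
The scenario cut is $\phi^{k\omega}(y)=\lambda^\top y+\zeta$, where $\lambda$ and $\zeta$ come from an optimal solution of the linear program \cite[(11)--(12)]{LM}
\begin{equation}\label{eq:lp}
\begin{aligned}
\max\;\;&\lambda^\top y^k+\zeta\\
\text{s.t.}\;\;&\lambda\le R_v-F^\top\sigma_v+\gamma_v&&(v\in\mL),\\
&\zeta\le S_v+a^\top\sigma_v-\one^\top\gamma_v&&(v\in\mL),\\
&\sigma_v\ge0,\quad\gamma_v\ge0&&(v\in\mL).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:lp}
Program \eqref{eq:lp} has an optimal solution. Every optimal solution satisfies $\phi^{k\omega}(y)\le\min_{v\in\mL}\ell_v(y)$ for all $y\in Y$, with equality at $y=y^k$.
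\end{lemma}
\begin{proof}
Take any feasible solution, any $v\in\mL$ and any $y\in Y$. Multiplying the first constraint by $y\ge0$ and adding the second gives
\[
\lambda^\top y+\zeta\le\ell_v(y)-\sigma_v^\top(Fy-a)-\gamma_v^\top(\one-y)\le\ell_v(y).
\]
It remains to exhibit a feasible solution with objective value $\mu=\min_v\ell_v(y^k)$. Put
\begin{equation}\label{eq:explicit}
\begin{gathered}
\lambda_j=\begin{cases}\max_vR_{v,j}&\text{if }y^k_j=1,\\ \min_vR_{v,j}&\text{if }y^k_j=0,\end{cases}
\qquad \zeta=\mu-\lambda^\top y^k,\\
\sigma_v=0,\qquad \gamma_{v,j}=(\lambda_j-R_{v,j})\,y^k_j .
\end{gathered}
\end{equation}
By the choice of $\lambda$, the vector $\gamma_v$ is the positive part of $\lambda-R_v$. Hence $\gamma_v\ge0$ and the first constraint holds. The second holds because $\zeta+\one^\top\gamma_v=\mu-R_v^\top y^k\le S_v$.
\end{proof}

\subsection{The aggregated constraint}
As in \cite{LM}, we assume that a worst-case distribution is available, and set
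\begin{equation}\label{eq:agg}
p^k\in\operatorname*{arg\,max}_{p\in\mP}\sum_{\omega}p_\omega\phi^{k\omega}(y^k),
\qquad \phi^k=\sum_\omega p^k_\omega\phi^{k\omega}.
\end{equation}
The feasible points $x^{k\omega}$ give the upper bound
\begin{equation}\label{eq:upper}
U^k:=c^\top y^k+\sup_{p\in\mP}\sum_\omega p_\omega\,q^{\omega\top}x^{k\omega}\ \ge\ f(y^k),
\end{equation}
with $U^k=+\infty$ if one of them is missing. Call iteration $k$ \emph{exact} if all its scenario problems are solved to optimality.

\begin{proposition}\label{prop:agg}
We have $c^\top y+\phi^k(y)\le f(y)$ for all $y\in Y$. If iteration $k$ is exact, then $c^\top y^k+\phi^k(y^k)=U^k$.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:node} and Lemma~\ref{lem:lp} give $\phi^{k\omega}(y)\le Q(y,\omega)$, and averaging with $p^k\in\mP$ proves the first claim. In an exact iteration they also give $\phi^{k\omega}(y^k)=q^{\omega\top}x^{k\omega}$, so \eqref{eq:agg} and \eqref{eq:upper} maximize the same function of $p$.
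\end{proof}

\subsection{The algorithm and its convergence}
Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[ht]
\caption{The algorithm of \cite{LM} with tolerance $\epsilon\ge0$ and corrected bookkeeping.}\label{alg}
\begin{algorithmic}
\State Choose $y^1\in Y$. Set $L^1\gets-\infty$ and $U\gets+\infty$.
\For{$k=1,2,\dots$}
\State If $k\ge2$, solve \eqref{eq:master} for $y^k$ and $L^k$.
\State For each $\omega$, run branch-and-cut on $\Sub(y^k,\omega)$ and obtain $\phi^{k\omega}$ from \eqref{eq:lp}.
\State Form $\phi^k$ by \eqref{eq:agg} and $U^k$ by \eqref{eq:upper}.
\State If $U^k<U$, set $U\gets U^k$ and $y^*\gets y^k$.
\State If $U\le L^k+\epsilon$, return $y^*$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $N\ge0$ be an integer such that every iteration $k>N$ is exact. Then Algorithm~\ref{alg} stops within $N+|Y|+1$ iterations and returns $y^*\in Y$ with $f(y^*)\le f^*+\epsilon$. For $\epsilon=0$, it returns an optimal solution of \eqref{eq:model}.
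\end{theorem}
\begin{proof}
If iteration $N+|Y|+1$ is reached, then $y^i=y^k$ for some $N<i<k\le N+|Y|+1$. The master problem at iteration $k$ contains the cut $\phi^i$, so Proposition~\ref{prop:agg} gives
\[
L^k\ge c^\top y^i+\phi^i(y^i)=U^i\ge U,
\]
and the algorithm stops at iteration $k$.

The same proposition gives $L^k\le f^*$ in every iteration. By \eqref{eq:upper}, the returned point therefore satisfies $f(y^*)\le U\le L^k+\epsilon\le f^*+\epsilon$.
\end{proof}

\begin{remark}\label{rem}
The pseudocode in \cite{LM} forms iterates and cuts by the same rules, but differs from Algorithm~\ref{alg} in two lines.
\begin{enumerate}
\item[(i)] It overwrites its ``current best solution'' $y^*$ in every iteration, and so returns the last iterate.
\item[(ii)] It uses $p=p^k$ in \eqref{eq:upper} instead of taking the supremum.
\end{enumerate}
Line (ii) makes no difference in an exact iteration, so the termination proof and its bound apply to that pseudocode unchanged. Optimality of the returned point, however, can fail because of either line (Examples~\ref{ex:last} and~\ref{ex:upper}). Some correction is therefore needed for the theorem of \cite{LM} to be true.
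\end{remark}

\section{Application to Second-order-cone and General Conic Programs}\label{sec:special}
We check that Theorem~\ref{thm} contains both theorems of \cite{LM}, read with the correction in Remark~\ref{rem}. In each model, let $Y$ be the set of feasible binary points, which absorbs the first-stage cone constraints. The strict feasibility required in \cite[Assumptions 1 and 2]{LM} implies Assumption~\ref{ass}. The master problem, the linear program and the aggregation are the ones used there, so only the node duals need to be compared. We drop the index $\omega$.

In the second-order-cone model, the conic constraints are $\|A_ix+B_iy+b_i\|_2\le g_i^\top x+d_i$, so $\mK$ is a product of second-order cones. Write the conic blocks of $\pi$ as $(-\theta_i,\kappa_i)$ with $\|\theta_i\|_2\le\kappa_i$, and the other blocks as $\alpha,\beta,\tau_L,\tau_U\ge0$. If $[z_v^L,z_v^U]$ is the box of leaf $v$, the dual equation and the leaf bound read
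\begin{gather*}
\sum_i(\kappa_ig_i-A_i^\top\theta_i)+W^\top\alpha+X_v^\top\beta+\tau_L-\tau_U=q,\\
\ell_v(y)=\sum_i\bigl(\theta_i^\top(B_iy+b_i)-\kappa_id_i\bigr)+\alpha^\top(r-Ty)+\beta^\top t_v+\tau_L^\top z_v^L-\tau_U^\top z_v^U .
\end{gather*}
These are \cite[(7)--(8)]{LM}, which gives Theorem 2.1 of that paper.

In the general conic model, the conic constraint is $x\in\mK$ and there are no node cuts. Then \eqref{eq:dual} maximizes $\alpha^\top(r-Ty^k)+\tau_L^\top z_v^L-\tau_U^\top z_v^U$ over $\alpha,\tau_L,\tau_U\ge0$, subject to $q-W^\top\alpha-\tau_L+\tau_U\in\mK^*$. The dual in \cite[Section 3]{LM} has $\mK^*+\mK^*$ in place of $\mK^*$, which is the same cone. This gives Theorem 3.1 of that paper.

\section{Illustrative Examples}\label{sec:examples}
The first example shows formula \eqref{eq:explicit} at work. The other two justify Remark~\ref{rem}. In those two, $Y=\{0,1\}$, $y^1=0$ and $\epsilon=0$. There are no conic constraints or constraints $Fy\ge a$, and the scenario cuts are given by \eqref{eq:explicit}.

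\begin{example}
Let $y^k=(1,0)$, $\ell_1(y)=1+2y_1+y_2$ and $\ell_2(y)=5-y_1-2y_2$. Then $\mu=3$, and \eqref{eq:explicit} gives the cut $1+2y_1-2y_2$, which equals $3$ at $y^k$. The two leaf bounds exceed it by $3y_2$ and $1+3(1-y_1)$, both nonnegative on the unit square.
\end{example}

\begin{example}[The last iterate need not be optimal]\label{ex:last}
Take one scenario, $c=0$, $N=0$ and
\[
Q(y)=\min\{x:\ x\ge2y-1,\ 0\le x\le2\}.
\]
The point $x=3/2$ is always strictly feasible, and $f(0)=0<1=f(1)$. The first iteration gives $\phi^1\equiv0$ and $U=0$. Both points of $Y$ solve the next master problem, with $L^2=0$. If $y^2=1$ is chosen, the algorithm stops and rule (i) returns this nonoptimal point.
\end{example}

\begin{example}[The distribution $p^k$ need not give an upper bound]\label{ex:upper}
Take two scenarios, let $\mP$ consist of all distributions, and let $c=1/2$ and $N=1$. With $x_1\in\{0,1\}$ and $0\le x_2\le3$, put
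\[
Q(y,\omega_1)=\min\{x_2:\ x_2\ge|4x_1-2|-2y\}=2-2y,\qquad
Q(y,\omega_2)=\min\{x_2:\ x_2\ge1\}=1,
\]
where the absolute value stands for two linear inequalities. The value $x_2=5/2$ is always strictly feasible, and $f(0)=2>3/2=f(1)$.

In the first iteration, stop scenario $\omega_1$ at the root, whose relaxation has value $0$, with the feasible point $(0,2)$ in hand. Solve scenario $\omega_2$ to optimality. Then $p^1=(0,1)$ and $\phi^1\equiv1$, and rule (ii) sets $U=1<f^*$. The next master problem has the unique solution $y^2=0$, with $L^2=1$. The algorithm thus stops without ever visiting the optimal point.

Algorithm~\ref{alg} instead has $U=2$ and continues. It finds $\phi^2(y)=2-2y$ and then stops at $y^3=1$ with $L^3=U=3/2$.
\end{example}

\section{Concluding Remarks}\label{sec:end}
Finite convergence of the method of Luo and Mehrotra follows from conic duality at the leaves, one explicit solution of a linear program, and the finiteness of $Y$. Convexity of $\mP$ is not used. Formula \eqref{eq:explicit} takes $O(n|\mL|)$ operations and could replace the solution of \eqref{eq:lp} without affecting Theorem~\ref{thm}. Other optimal solutions may give stronger cuts away from $y^k$, and we make no claim about which choice is faster in practice.

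\appendix
\section{Strong Duality at the Leaves}\label{app}
Strong duality is also quoted in \cite{LM}. Since branching may fix a variable, we use the standard form that does not ask for slack in the linear constraints. It is a special case of \cite[Theorem 28.2]{Rock}.

\begin{theorem}\label{thm:dual}
Let a linear function be minimized over a convex set $D\subseteq\R^d$, subject to finitely many linear equations and inequalities. Suppose that the infimum is finite and that some feasible point lies in the relative interior of $D$. Then there are multipliers, nonnegative for the inequalities, for which the Lagrangian has that same infimum over $D$.
\end{theorem}

In \eqref{eq:node}, introduce $s=A^\omega x+B^\omega y^k+b^\omega$ and take $(x,s)\in D=\R^{l_1+l_2}\times\mK$. Apply Assumption~\ref{ass} to an integer assignment in the box of $v$. The resulting point lies in that box and is feasible for $\Sub(y^k,\omega)$, so it satisfies the node cuts. It therefore gives a feasible point in the relative interior of $D$. The infimum is finite because the box is bounded, so Theorem~\ref{thm:dual} applies. The Lagrangian is
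\[
q^{\omega\top}x-\pi^\top(G_vx+H_vy^k+h_v)+\pi_{\mK}^\top s,
\]
where $\pi_{\mK}$ is the conic block of $\pi$ and the other blocks are nonnegative. Its infimum over $D$ is finite only if $G_v^\top\pi=q^\omega$ and $\pi_{\mK}\in\mK^*$, and it then equals $-\pi^\top(H_vy^k+h_v)$. Thus $\pi$ is feasible for \eqref{eq:dual} and attains the value of \eqref{eq:node}. By weak duality it is optimal.

\end{document}
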